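# Worst-Case Transient Growth of Iterative Preconditioning by Successive Over-Relaxation for Distributed Linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed IPG-SOR algorithm solves linear least squares problems while building a preconditioner by successive over-relaxation (SOR). This paper asks how much its Euclidean errors can grow before they decay. For $d$ unknowns and data columns of equal norm, the growth has a bound independent of the condition number, and we determine it asymptotically. For a fixed relaxation parameter $\omega$, the largest possible norm of a power of the SOR matrix is
$$\frac{\omega}{2-\omega}\cdot\frac{d\ln d}{2\pi^2}+O(d).$$
This is the worst-case growth of the preconditioner error, of the estimation error of unregularized IPG-SOR, and of the error of classical SOR and Gauss–Seidel. We also find the exact worst-case ratio between the norm of the computed solution and the minimum norm. For the regularized algorithm, a polynomial bound is proved that is uniform in the regularization parameter.

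## I. Introduction

Distributed solvers are often stopped after few communication rounds, and their iterates are stored and transmitted with limited range. The size of the intermediate iterates therefore matters, along with the asymptotic rate.

Consider a server and $N$ agents, where agent $i$ holds the data $(A_i,b_i)$. Their task is to minimize
$$F(x)=\sum_{i=1}^N\tfrac12\|A_ix-b_i\|^2=\tfrac12\|\mathbf Ax-\mathbf b\|^2,\qquad x\in\mathbb R^d .$$
Liu and Chakrabarti [1] solve this problem by IPG-SOR. It is a variant of iteratively preconditioned gradient-descent (IPG) [2] in which the preconditioner is updated by SOR.

In IPG with a suitable step size, the preconditioner error contracts in the Euclidean norm. Lemma 2 of [1] asserts the same for IPG-SOR, but its proof replaces a spectral radius by a norm. The asymptotic convergence claimed in [1] survives, but the contraction fails already for $d=2$ (Section V). This raises the question studied here: *by how much can the errors of IPG-SOR grow, and can ill-conditioning make the growth arbitrarily large?*

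The contributions, for data columns of equal norm, are the following.

- The worst-case growth is determined with its leading constant, uniformly in $\omega\in(0,2)$ (Theorem 1). For Gauss–Seidel it is $d\ln d/(2\pi^2)+O(d)$. If the spectrum is bounded, it is of order $\ln d\,\ln\ln d$ (Corollary 1).
- On rank-deficient data, the unregularized algorithm returns a solution whose norm is within an explicit, optimal factor of the minimum. For $\omega=1$ the factor is $1/\sin(\pi/2d)$ (Corollary 2).
- With regularization, the whole trajectory obeys a bound independent of the condition number and of the regularization parameter (Theorem 2).

Section II recalls the algorithm and earlier work, and Section III reformulates the iteration. Section IV contains the results and proofs. Examples and conclusions follow in Sections V and VI.

## II. Background

### A. IPG-SOR

Let $Q=\mathbf A^T\mathbf A$, $\beta\ge0$ and $H=Q+\beta I$. We assume that the columns of $\mathbf A$ have equal nonzero norms. A common rescaling of the data, $\beta$ and the preconditioner leaves the estimates unchanged, so we may suppose that
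$$H=I+L+L^T$$
with $L$ strictly lower triangular. Thus $H$ belongs to the set $\mathcal C_d$ of real positive semidefinite matrices with unit diagonal.

With $P_\omega=\omega^{-1}I+L$ and $g(t)=\nabla F(x(t))$, the aggregated updates of [1] are
$$K(t+1)=K(t)-P_\omega^{-1}\big(HK(t)-I\big),\qquad x(t+1)=x(t)-K(t+1)g(t).\tag{1}$$
Let $G=I-P_\omega^{-1}H$ be the SOR matrix. If $H\succ0$, then $K(t)-H^{-1}=G^t(K(0)-H^{-1})$. Positive definite matrices are dense in $\mathcal C_d$, so the worst-case growth of a column of the preconditioner error is exactly
$$\Gamma_d(\omega)=\sup\{\|G^t\|:\ H\in\mathcal C_d,\ t\ge0\}.$$

### B. Related Work

SOR is usually analyzed in the energy norm, where it is a contraction. This gives $\|G^t\|\le\sqrt{\kappa(H)}$, where the condition number $\kappa(H)$ is unbounded on $\mathcal C_d$. Worst-case rates in that norm, or for the corresponding Kaczmarz method, are studied in [3]–[6]. Matrices near the all-ones matrix, which we also use, serve in [5] as examples of slow convergence.

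For singular $H\in\mathcal C_d$, the powers $G^t$ converge to a projection onto $\ker H$ [7]. Gauss–Seidel methods need not find the minimum-norm solution [8]. The powers of $G$ also enter rounding error analysis [9]. We know of no earlier determination of $\Gamma_d(\omega)$, even in order of magnitude.

The closest general result is Bakaev's bound; see [10, (1.6)]. It states that $\sup_{|z|>1}\|(z-1)(zI-G)^{-1}\|\le c$ implies $\|G^t\|\le ac\ln(ac)$, with $a$ absolute. Combined with (4) below, it would give an $O(d\ln d)$ upper bound for fixed $\omega$. It gives neither the constant nor a lower bound for SOR matrices. The constant depends on the whole singular value distribution of $L-L^T$, through Lemmas 1 and 2.

Several classical ideas enter the proofs:

- Landau's estimate for partial sums of bounded analytic functions [11], and integration by parts against the variation of a resolvent [12], in Lemma 3.
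- The determinant method behind Matsaev's theorem on triangular truncation [13], in Lemma 1.
- The usual sublinear-rate recursion for cyclic descent [14], in Lemma 4.
- Foster's synthesis of an impedance from resonators [15], in Lemma 5.

## III. Proposed Approach

### A. Cayley Form

Define
$$q=\frac{\omega}{2-\omega},\qquad S=q(L-L^T),\qquad B=I+S,\qquad W=qH .$$
Then $B+W=2qP_\omega$, and
$$G=(B+W)^{-1}(B-W).\tag{2}$$
The rest of this subsection holds for any real skew-symmetric $S$ and real $W\succeq0$, with $G$ defined by (2).

For $\operatorname{Re}w\ge0$, let $R(w)=(B+wW)^{-1}$. If $x=R(w)u$, then $\operatorname{Re}x^*u\ge\|x\|^2$. Hence
$$\|R(w)\|\le1,\qquad\|2R(w)-I\|\le1.\tag{3}$$
Let $\Phi_t=G^t(B+W)^{-1}$. Then $G^t=\Phi_t(B+W)$ and $G^{t+1}=\Phi_t(B-W)$. Moreover,
$$\sum_{t\ge0}\xi^t\Phi_t=\frac1{1-\xi}\,R\Big(\frac{1+\xi}{1-\xi}\Big),\qquad|\xi|<1.\tag{4}$$

### B. Steps in Iteration $t$

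Whenever $x(t)$ is considered, we take $K(0)=0$, as in the experiments of [1]. Fix any minimizer $x^*$ of $F$ and put
$$z(t)=x(t)-x^*,\qquad V=qQ,\qquad\gamma=q\beta,\qquad s=\|B+W\| .$$
Then $g(t)=Qz(t)$, $W=V+\gamma I$ and $s\ge\max\{1,\|S\|,\|W\|\}$.

For $t\ge1$, define the *inner iterates* of iteration $t$ by
$$u_j=z(t-1)-K(j)Qz(t-1),\qquad 0\le j\le t.$$
Thus $u_0=z(t-1)$ and $u_t=z(t)$. By (1),
$$(B+W)(u_{j+1}-u_j)=-2Vu_j-2\gamma(u_j-u_0).\tag{5}$$
So iteration $t$ performs $t$ SOR sweeps on the function $\mathcal E(u)=u^TVu+\gamma\|u-u_0\|^2$. Expanding $\mathcal E$ about $u_j$ and using (5) gives
$$\mathcal E(u_j)-\mathcal E(u_{j+1})=\|u_{j+1}-u_j\|^2.\tag{6}$$
Let $E_t=z(t)^TVz(t)$ and $D_t=E_{t-1}-E_t$. Summing (6) and applying the Cauchy–Schwarz inequality, we get
$$\sum_{j<t}\|u_{j+1}-u_j\|^2\le D_t,\qquad\|u_j-u_0\|\le\sqrt{tD_t}.\tag{7}$$
If $\beta=0$, then (5) reads $u_{j+1}=Gu_j$, and therefore
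$$z(t)=G^{t(t+1)/2}z(0).\tag{8}$$

### C. Remarks

For unequal column norms, let $D_H$ be the diagonal part of $H$. Then $D_H^{1/2}GD_H^{-1/2}$ is the SOR matrix of $D_H^{-1/2}HD_H^{-1/2}\in\mathcal C_d$. Theorem 1 therefore covers such data in the norm $\|D_H^{1/2}x\|$. Some normalization is necessary, as Section V shows.

## IV. Transient Growth Analysis

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants unless stated otherwise. A number $h\ge1$ is a *threshold* for $S$ if at most $h$ singular values of $S$ exceed $h$.

Write $\mathbf 1$ for the all-ones vector, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and $\Sigma=(\operatorname{sign}(j-k))_{0\le j,k<d}$. For $\zeta\ne1$,
$$\sum_k\Sigma_{jk}\zeta^k=\frac{(\zeta+1)\zeta^j-1-\zeta^d}{\zeta-1}.\tag{9}$$
Taking $\zeta^d=-1$ shows that the eigenvalues of $i\Sigma$ are $\cot\frac{(2k-1)\pi}{2d}$, $1\le k\le d$.

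### A. Lemmas for the Upper Bound

**Lemma 1.** Let $H\in\mathcal C_d$. Then $\|S\|\le q\cot(\pi/2d)\le 2qd/\pi$. For every $h>0$, at most $3qd/h$ singular values of $S$ exceed $h$.

*Proof:* We have $S=q\,H\circ\Sigma$, an entrywise product. Schur's inequality [16, Sec. 5.5] states that $\|H\circ\Sigma\|\le\max_iH_{ii}\,\|\Sigma\|$ for $H\succeq0$. This gives the first claim.

For $r\ge0$, the matrix $hI+S+rW$ and its inverse have positive definite symmetric parts. Hence
$$\frac{d}{dr}\ln\det(hI+S+rW)=\operatorname{tr}\big(W(hI+S+rW)^{-1}\big)\ge0 .$$
At $r=1$ the matrix is $(h+q)I+2qL$, which is triangular. Comparing $r=0$ with $r=1$ gives
$$\prod_{k=1}^d\big(1+\sigma_k(S)^2/h^2\big)^{1/2}\le(1+q/h)^d\le e^{qd/h}.$$
Each singular value above $h$ contributes a factor of at least $\sqrt2$, and $2/\ln2<3$. ∎

The next lemma controls the variation of $R$ by a threshold, which can be much smaller than $\|S\|$.

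**Lemma 2.** Let $S$ be any real skew-symmetric matrix with threshold $h$, and let $W\succeq0$. For every $Y>0$,
$$\int_Y^{2Y}\Big\|\frac{d}{dy}R(iy)\Big\|\,dy\le58h .$$

*Proof:* Write $R=R(iy)$. Since $R^{-1}-I$ is skew-Hermitian, $RR^*=R^*R=(R+R^*)/2$. In particular $\|RW^{1/2}\|=\|W^{1/2}R\|$, so
$$\|dR/dy\|=\|RWR\|\le\|W^{1/2}R\|^2.$$

Put $a=Y/(2h)$ and $M=I+aW$. Let $\varphi_j$ be orthonormal eigenvectors of $M^{-1/2}SM^{-1/2}$, with eigenvalues $i\tau_j$, and let $\psi_j=M^{1/2}\varphi_j$. Since $\|M^{-1/2}\|\le1$, the set $\mathcal I=\{j:|\tau_j|>h\}$ has at most $h$ elements. Define
$$f(w)=\sum_{j\in\mathcal I}|\tau_j|\operatorname{Re}\psi_j^*R(w)\psi_j .$$
This function is bounded, nonnegative and harmonic on the closed right half-plane. Since $R(a)=(M+S)^{-1}$,
$$f(a)=\sum_{j\in\mathcal I}\frac{|\tau_j|}{1+\tau_j^2}\le1 .$$
The Poisson formula at the point $a$ now gives
$$\int_Y^{2Y}f(iy)\,dy\le\pi\,\frac{a^2+4Y^2}{a}\le27hY.\tag{10}$$

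Let $\|u\|=1$ and $x=Ru$. Then $\|x\|\le1$ and $|\psi_j^*x|^2\le\|R^*\psi_j\|^2=\operatorname{Re}\psi_j^*R\psi_j$. Taking imaginary parts in $x^*u=x^*(B+iyW)x$ yields
$$y\,x^*Wx\le1+\sum_j|\tau_j||\psi_j^*x|^2\le1+h\,x^*Mx+f(iy)\le1+h+\frac Y2x^*Wx+f(iy).$$
For $y\ge Y$ it follows that $\|W^{1/2}R\|^2\le\frac2Y(1+h+f(iy))$. Integrate this and use (10). ∎

**Lemma 3.** There is an absolute constant $C_0\ge1$ with the following property. Under the assumptions of Lemma 2, and with $\Lambda(h)=\frac1{2\pi}\ln h+C_0$, every $t\ge0$ satisfies
$$\|\Phi_t\|\le\Lambda(h),\qquad\|G^t\|\le\Lambda(h)\|B\|+\tfrac14\|W\| .$$

*Proof:* Let $U(\xi)=2R\big(\frac{1+\xi}{1-\xi}\big)-I$ and $\ell=t+1$. By (3), $\|U\|\le1$ on the closed unit disc minus the point $1$. By (4),
$$2\Phi_t-I=\frac1{2\pi i}\oint\frac{U(\xi)\,d\xi}{(1-\xi)\xi^{\ell}} .$$
Put $\theta_0=1/(2\ell)$ and $\theta_1=\min\{h\theta_0,\pi/2\}$. As contour, take the arc $\xi=e^{i\theta}$, $\theta_0\le|\theta|\le\pi$, closed inside the disc by a circular arc centered at $1$.

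On the small arc $|\xi|^{-\ell}\le2$, so its contribution is at most $1$. The part $|\theta|\ge\pi/2$ contributes $O(1)$. The part $\theta_0\le|\theta|\le\theta_1$ contributes at most
$$\frac1\pi\int_{\theta_0}^{\theta_1}\frac{d\theta}{2\sin(\theta/2)}\le\frac1\pi\ln h+O(1).$$

The remaining part is present only if $\theta_1=h/(2\ell)$. Its two halves are complex conjugates. Integrating the factor $e^{-i\ell\theta}$ by parts bounds it by
$$\frac C\ell\Big(\frac1{\theta_1}+\int_{\theta_1}^{\pi/2}\Big\|\frac{dU(e^{i\theta})}{d\theta}\Big\|\frac{d\theta}\theta\Big).$$
Here $U(e^{i\theta})=2R(iy)-I$, where $y=\cot(\theta/2)\in[1,2/\theta_1]$ and $1/\theta\le y$. Applying Lemma 2 on dyadic intervals of $y$ shows that the integral is $O(h/\theta_1)$. This part therefore contributes $O(1)$, which proves the bound on $\Phi_t$.

For $t\ge1$, the difference $\Phi_t-\Phi_{t-1}$ is a Taylor coefficient of $U/2$, so its norm is at most $1/2$. The second bound follows from
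$$2G^t=(\Phi_t+\Phi_{t-1})B+(\Phi_t-\Phi_{t-1})W .$$
It is trivial for $t=0$. ∎

Since $d$ is always a threshold, Lemma 3 already shows that $\Gamma_d(\omega)$ is finite.

**Lemma 4.** Let $T\ge0$ be an integer with $\gamma T\le s/2$. Let $r_T$ be the largest norm among $z(0)$ and the inner iterates of iterations $1,\dots,T$. Then $\sqrt{E_t}\le7sr_T/(t+1)$ for $0\le t\le T$.

*Proof:* Assume $r_T>0$ and let $1\le t\le T$. By (7), some $j<t$ has $\|u_{j+1}-u_j\|\le\sqrt{D_t/t}$. Also $\gamma\|u_j-u_0\|\le\frac s2\sqrt{D_t/t}$. Then (5) gives $\|Vu_j\|\le s\sqrt{D_t/t}$, and (6) gives
$$E_t\le\mathcal E(u_j)\le2sr_T\sqrt{D_t/t}.$$
Thus $c_t=E_t/(sr_T)^2$ satisfies $c_0\le1$ and $c_{t-1}\ge c_t+tc_t^2/4$. If $c_t>49/(t+1)^2$, then
$$c_{t-1}>\frac{49}{(t+1)^2}\Big(1+\frac3t\Big)\ge\frac{49}{t^2}.$$
The claim follows by induction. ∎

### B. Lemmas for the Lower Bound

We first build a continuous-time system in which $n$ weakly damped oscillators add up coherently at one instant. We then embed it in the slow dynamics of SOR.

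**Lemma 5.** Let $n\ge2$ and $\sigma_1,\dots,\sigma_n\ge n$. Let
$$B_*=1\oplus(I+\sigma_1J)\oplus\dots\oplus(I+\sigma_nJ),$$
and let $v$ be the first coordinate vector. There is a real $X\succ0$ such that $\phi(\tau)=v^Te^{-\tau B_*^{-1}X}B_*^{-1}v$ satisfies
$$\sup_{\tau>0}|\phi(\tau)|\ge\frac1{2\pi}\ln n-C .$$

*Proof:* Put $\nu_k=2\pi k-\pi/2$ for $k\in\mathbb Z$. For $1\le k\le n$, put
$$\mu_k=\nu_k(1+\sigma_k^2)/\sigma_k,\qquad \delta_k=\nu_k/\sigma_k\le\nu_k/n .$$
Then $\mu_k/(1\pm i\sigma_k)=\delta_k\mp i\nu_k$. For $x=(x_0,x_1,\dots,x_n)\in\mathbb R\times(\mathbb R^2)^n$, define
$$x^TXx=x_0^2+\sum_{k=1}^n\big\|\sqrt{\mu_k}\,x_k+(2x_0,0)^T\big\|^2 .$$

The matrix $pB_*+X$ is invertible for $\operatorname{Re}p\ge0$, so $\phi$ decays exponentially. Its Laplace transform is $\hat\phi(p)=v^T(pB_*+X)^{-1}v$. Taking the Schur complement onto $x_0$ gives
$$\hat\phi(p)=\frac1{p\,(1+Z(p))},\qquad Z(p)=\frac1p+\sum_{k=1}^n\Big(\frac2{p+\delta_k-i\nu_k}+\frac2{p+\delta_k+i\nu_k}\Big).$$
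Every term of $Z(iy)$ has nonnegative real part.

*Low frequencies.* For $0<y\le2$, the $k$th bracket at $p=iy$ is $O(k^{-2}+(nk)^{-1})$. Hence $y|1+Z(iy)|\ge\max\{y,1-Cy\}$, and $\hat\phi(iy)=O(1)$.

*Intermediate frequencies.* We claim that for $2\le y\le n$,
$$\frac1{1+Z(iy)}=\frac{1+ie^{-iy}}2+O(\varepsilon),\qquad\varepsilon=\frac1y+\frac{y+\ln n}n.\tag{11}$$
The main term equals $1/(1+Z_0)$, where
$$Z_0=-i\cot\frac{y-\nu_0}2=\sum_{k\in\mathbb Z}\frac2{i(y-\nu_k)}$$
and the terms $k$ and $1-k$ are summed together. By continuity, we may assume that $y$ is not a pole.

Choose $j\in\{1,\dots,n\}$ with $|y-\nu_j|\le\pi$, and write
$$Z(iy)=\frac2{\delta_j+i(y-\nu_j)}+a,\qquad Z_0=\frac2{i(y-\nu_j)}+a_0 .$$
Here $\operatorname{Re}a\ge0$. The number $a_0$ is purely imaginary, and $|a_0|\le1$ because $|\cot x-1/x|\le1$ for $|x|\le\pi/2$. The following steps turn $a$ into $a_0$.

1. Delete the term $1/(iy)$. The change is $1/y$.
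2. Set every remaining $\delta_k$ to zero. Each term changes by at most $2\delta_k/(y\mp\nu_k)^2$. We have $\delta_k\le(y+|y\mp\nu_k|)/n$, and $|y-\nu_k|\ge\pi|k-j|$ for $k\ne j$. So the total change is $O((y+\ln n)/n)$.
3. Replace each $y+\nu_k$ by $y+\nu_k-\pi=y-\nu_{1-k}$. The total change is $O(\sum_k(y+k)^{-2})=O(1/y)$.
4. Add the pairs $k,1-k$ with $k>n$. Their sum is $O(\sum_{k>n}y/k^2)=O(y/n)$.

Hence $|a-a_0|=O(\varepsilon)$. The map $Z\mapsto1/(1+Z)$ is $1$-Lipschitz on $\operatorname{Re}Z\ge0$, so replacing $a$ by $a_0$ costs $O(\varepsilon)$.

It remains to remove $\delta_j$. The map $\zeta\mapsto1/(1+a_0+2/\zeta)$ has derivative $2/((1+a_0)\zeta+2)^2$. For $\operatorname{Re}\zeta\ge0$,
$$|(1+a_0)\zeta+2|\ge|1+a_0|\operatorname{Re}\frac2{1+a_0}\ge\sqrt2 .$$
So removing $\delta_j$ costs at most $\delta_j\le(y+\pi)/n$. This proves (11).

*Conclusion.* Extend $\phi$ by zero to $\tau<0$. Average it against the Fejér kernel of bandwidth $n$ centered at $\tau=1$. This kernel is a probability density, so
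$$\sup|\phi|\ge\frac1\pi\operatorname{Re}\int_0^n\Big(1-\frac yn\Big)e^{iy}\hat\phi(iy)\,dy=\frac1\pi\int_2^n\Big(1-\frac yn\Big)\frac{1+\sin y}{2y}\,dy+O(1).$$
Here we used $\int_2^n\varepsilon\,dy/y=O(1)$. The right side is $\frac1{2\pi}\ln n+O(1)$. ∎

**Lemma 6.** Let $H_0\in\mathcal C_d$, with associated matrix $B_0=I+S_0$. Assume the following.

- There is a subspace $\mathcal X\subset\ker H_0$ on which the compression of $B_0$, in an orthonormal basis with first vector $v$, is a matrix $B_*$ as in Lemma 5.
- There is a unit vector $z\in\mathbb R^d$ such that the orthogonal projection of $B_0z$ onto $\mathcal X$ is $\alpha v$, with $\alpha>0$.

Then every neighborhood of $H_0$ contains a positive definite $H\in\mathcal C_d$ for which, at some $t$,
$$\|G^{t(t+1)/2}z\|\ge\alpha\Big(\frac1{2\pi}\ln n-C\Big).$$

*Proof:* Take $X$ from Lemma 5. With respect to the splitting $\mathcal X\oplus\mathcal X^\perp$, set
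$$\tilde H_\eta=H_0+\big((\eta/q)X\oplus\sqrt\eta\,I\big),\qquad H_\eta=\Delta^{-1}\tilde H_\eta\Delta^{-1},$$
where $\Delta$ is the square root of the diagonal part of $\tilde H_\eta$. Then $H_\eta\in\mathcal C_d$ is positive definite. As $\eta\downarrow0$, we have $\Delta\to I$ and $H_\eta\to H_0$. Let $B,G,R,\Phi_j$ refer to $H_\eta$, and define
$$\phi_\eta(\tau)=v^T\Phi_jBz=\tfrac12v^T(G^j+G^{j+1})z,\qquad j=\lfloor\tau/(2\eta)\rfloor .$$

By (4), the Laplace transform of $\phi_\eta$ at $p>0$ is $p^{-1}v^TR(w)Bz$, with $w=\coth(\eta p)$. We have
$$R(w)=\Delta\big(\Delta B\Delta+wq\tilde H_\eta\big)^{-1}\Delta .$$
The matrix $wq\tilde H_\eta$ is block diagonal. Its block on $\mathcal X$ tends to $X/p$, and the least eigenvalue of its other block tends to infinity. Block inversion gives $R(w)\to(B_*+X/p)^{-1}\oplus0$. Hence $\hat\phi_\eta(p)\to\alpha\hat\phi(p)$ for every $p>0$.

The functions $\phi_\eta$ are bounded by $\Gamma_d(\omega)$, and the exponentials $e^{-p\tau}$ span a dense subspace of $L^1(0,\infty)$. So the mean of $\phi_\eta$ over any compact interval converges to the mean of $\alpha\phi$. Choose a short interval in $(0,\infty)$ on which $|\phi|$ is close to its supremum. For small $\eta$ we obtain indices $j_\eta\to\infty$ with
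$$\|G^{j_\eta}z\|\ge\alpha\Big(\frac1{2\pi}\ln n-C\Big).$$

Run (1) with $Q=H_\eta$, $\beta=0$ and $z(0)=z$. Then $G^{j_\eta}z$ is an inner iterate of some iteration $t_\eta\to\infty$. By (7) and Lemma 4, its distance from $z(t_\eta-1)$ is at most $7s\Gamma_d(\omega)/\sqrt{t_\eta}$, which tends to zero. The claim follows from (8). ∎

### C. Main Results

**Theorem 1.** Let $d\ge2$, $\omega\in(0,2)$, $q=\omega/(2-\omega)$ and $m=\max\{1,\min\{d,\sqrt{qd}\}\}$. Then
$$\Gamma_d(\omega)=\frac{qd}{\pi^2}\ln m+O(1+qd),\tag{12}$$
with an absolute implied constant.

The same formula holds for the supremum of $\|x(t)-x^*\|/\|x(0)-x^*\|$ in IPG-SOR with $\beta=0$ and $K(0)=0$. This supremum is taken over all $t$, all $x(0)\neq x^*$, and all data of full column rank with equal column norms.

*Proof:* By (8), it suffices to bound $\Gamma_d(\omega)$ from above and the second supremum from below.

*Upper bound.* By Lemma 1, and since $d$ is a threshold, $2m$ is a threshold for $S$. Also $\|B\|\le1+2qd/\pi$ and $\|W\|\le qd$. Lemma 3 gives
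$$\|G^t\|\le\Big(\frac1{2\pi}\ln m+C\Big)\Big(1+\frac{2qd}\pi\Big)+\frac{qd}4 .$$
Since $\ln m\le qd$, this is the upper bound in (12).

*Lower bound.* If $m<28$, the main term is absorbed by the remainder. Otherwise let $n=\lfloor m/14\rfloor\ge2$ and $H_0=\mathbf 1\mathbf 1^T$, so that $S_0=q\Sigma$.

Let $\mathcal P$ be the real invariant plane of $S_0$ belonging to its largest singular value. On $\mathcal P$, the matrix $B_0$ is a rotation multiplied by
$$\alpha=\sqrt{1+q^2\cot^2(\pi/2d)},\qquad\text{where}\quad \frac{2qd}\pi-q\le\alpha\le1+qd .$$
Choose a unit vector $v\in\mathcal P$ orthogonal to $\mathbf 1$, and the unit vector $z\in\mathcal P$ with $B_0z=\alpha v$.

The space $\mathcal Y=\mathbf 1^\perp\cap\mathcal P^\perp$ has codimension at most three. By Cauchy interlacing, the $n$ largest eigenvalues of the compression of $iS_0$ to $\mathcal Y$ are at least
$$q\cot\frac{(2n+5)\pi}{2d}\ge q\cot\frac{7n\pi}{2d}\ge\frac{qd}{14n}\ge n .$$
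Here we used $14n\le d$ and $x\cot x\ge\pi/4$ on $(0,\pi/4]$.

Let $\mathcal X$ be spanned by $v$ and the $n$ corresponding real invariant planes of this compression. Then $\mathcal X\subset\ker H_0$. Since $S_0v\in\mathcal P$ is orthogonal to $\mathcal Y$, the compression of $B_0$ to $\mathcal X$ has the form required in Lemma 6. That lemma gives the lower bound
$$\alpha\Big(\frac1{2\pi}\ln n-C\Big)\ge\frac{qd}{\pi^2}\ln m-O(1+qd).$$
∎

For fixed $\omega$ and large $d$ we have $m=\sqrt{qd}$, which gives the formula in the abstract. The matrices used above have $\|H\|$ close to $d$. With a bounded spectrum, the growth is much smaller but still unbounded.

**Corollary 1. (Bounded Spectrum)** Fix $\omega\in(0,2)$ and $\lambda\ge2$. Under the restriction $\|H\|\le\lambda$, both suprema in Theorem 1 are $\Theta(\ln d\,\ln\ln d)$ as $d\to\infty$, with constants depending on $\omega$ and $\lambda$.

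*Proof:* Oswald's inequality ([3]; see [4, (3)]) states that
$$\|L\|\le\tfrac12\log_2(2d)\,\|H\|.\tag{13}$$
Lemma 3 with $h=1+\|S\|$ then gives the upper bound.

For the lower bound, let $r=\lfloor\sqrt d\rfloor$, $k=4r+1$ and $f_l=k^{-1/2}(e^{2\pi ijl/k})_{0\le j<k}$. The matrix
$$H^\circ=\frac k{2r+1}\sum_{|l|\le r}f_lf_l^*$$
lies in $\mathcal C_k$ and has norm less than $2$. Its kernel contains the plane $\mathcal P^\circ$ spanned by the real and imaginary parts of $f_{r+1}$.

By (9) in dimension $k$, we have $f_l^*\Sigma f_l=-i\cot(\pi l/k)$ for $0<l<k$. Hence the compression of $qH^\circ\circ\Sigma$ to $\mathcal P^\circ$ is $\sigma J$ in a suitable orthonormal basis, where
$$\sigma=q\,|f_{r+1}^*(H^\circ\circ\Sigma)f_{r+1}|=\frac q{2r+1}\sum_{l=1}^{2r+1}\cot\frac{\pi l}k=\Theta(\ln d).$$

Put $n=\lfloor\sigma\rfloor$. For large $d$, let $H_0$ be block diagonal with $n+1$ copies of $H^\circ$, padded by an identity block. Take $v,z$ to be an orthonormal basis of the first copy of $\mathcal P^\circ$ with $v^TB_0z=\sigma$. Let $\mathcal X$ be spanned by $v$ and the other $n$ copies. Lemma 6 applies with $\alpha=\sigma$. ∎

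The final solution, unlike the transient, carries no logarithmic factor.

**Corollary 2. (Norm of the Limit)** Let $\beta=0$, $K(0)=0$ and $x(0)=0$, and let $x^\dagger$ be the minimum-norm minimizer of $F$. Then $x(t)$ converges to a minimizer $x_\infty$ with
$$\|x_\infty\|\le\sqrt{1+q^2\cot^2(\pi/2d)}\;\|x^\dagger\| .$$
The constant is the best possible for every $d\ge2$ and every $\omega\in(0,2)$.

*Proof:* Take $x^*=x^\dagger$, so that $z(0)\perp\ker H$. By (8) and [7], $z(t)$ converges to some $z_\infty\in\ker H$. By (2), $y^TBG=y^TB$ for every $y\in\ker H$. Therefore
$$\|z_\infty\|^2=z_\infty^TBz_\infty=z_\infty^TBz(0)=z_\infty^TSz(0).$$
Thus $\|z_\infty\|\le\|S\|\,\|x^\dagger\|$. The bound follows from Lemma 1 and $z_\infty\perp x^\dagger$.

For sharpness, take a unit vector $v\in\mathcal P\cap\mathbf 1^\perp$ as in Theorem 1. Scale $\mathbf 1\mathbf 1^T+\eta(I-vv^T)$ to unit diagonal. The kernel of the resulting matrix is spanned by a unit vector $v_\eta\to v$. Choose data with this Gram matrix and with $x^\dagger=S^Tv_\eta$, which is orthogonal to $v_\eta$. Conservation of $v_\eta^TBz(t)$ gives $z_\infty=-\|S^Tv_\eta\|^2v_\eta$. Hence $\|z_\infty\|/\|x^\dagger\|\to q\cot(\pi/2d)$ as $\eta\downarrow0$. ∎

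For $\beta>0$, the estimation error evolves by a product of matrices that need not commute. It still has a bound free of the condition number.

**Theorem 2. (Regularized Algorithm)** Let $K(0)=0$ and $\beta>0$, and let $\mathbf A$ have any rank. Then $x(t)$ converges to a minimizer of $F$. For every minimizer $x^*$ and every $t$,
$$\|x(t)-x^*\|\le C\,s^4\ln^{5/2}(2s)\,\|x(0)-x^*\|,$$
where $s\le\min\{1+2qd,\ 1+q+q\|H\|\log_2(2d)\}$.

*Proof:* The bounds on $s$ follow from Lemma 1 and (13). Put
$$\Lambda=\Lambda(s),\qquad T=\Big\lfloor\frac1{52\gamma\Lambda s}\Big\rfloor .$$
Then $\gamma T\le s/2$, so Lemma 4 applies.

*Iterations $t\le T$.* Write (5) as
$$u_{j+1}=G_0u_j-2\gamma(B+W)^{-1}(u_j-u_0),\qquad G_0=I-2(B+W)^{-1}V .$$
The matrix $G_0$ has the form (2) for the pair $(S,V)/(1+\gamma)$, and $s$ is a threshold for $S/(1+\gamma)$. Lemma 3 gives $\|G_0^j(B+W)^{-1}\|\le\Lambda$, and hence $\|G_0^j\|\le\Lambda s$.

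Concatenate the inner iterates of iterations $1,\dots,T$. Variation of constants and (7) yield
$$r_T\le\Lambda s\|z(0)\|+2\gamma\Lambda\sum_{t=1}^Tt^{3/2}\sqrt{D_t}.$$
Summation by parts and Lemma 4 give
$$\sum_{t=1}^Tt^3D_t\le3\sum_{t=0}^{T-1}(t+1)^2E_t\le147\,Ts^2r_T^2 .$$
By the Cauchy–Schwarz inequality, the second term in the bound for $r_T$ is at most $26\gamma\Lambda sTr_T\le r_T/2$. Therefore
$$r_T\le2\Lambda s\|z(0)\|,\qquad\sqrt{E_T}\le\frac{7sr_T}{T+1}\le C\gamma\Lambda^2s^3\|z(0)\|.\tag{14}$$

*Iterations $t>T$.* The function $\mathcal E$ is minimized at $u^*=\gamma W^{-1}z(t-1)$. Write
$$z(t)=\gamma W^{-1}z(t-1)+\chi(t),\qquad\epsilon=4\gamma/s^2 .$$
The right side of (5) equals $-2W(u_j-u^*)$, and $W\succeq\gamma I$. Hence
$$\|u_{j+1}-u_j\|^2\ge\epsilon\,\big(\mathcal E(u_j)-\mathcal E(u^*)\big).$$
By (6), each sweep multiplies $\mathcal E(u_j)-\mathcal E(u^*)$ by at most $e^{-\epsilon}$. Since $\mathcal E(u_t)-\mathcal E(u^*)\ge\gamma\|\chi(t)\|^2$, we obtain
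$$D_t\ge\mathcal E(u_0)-\mathcal E(u_t)\ge(e^{\epsilon t}-1)\,\gamma\|\chi(t)\|^2 .$$

We have $1/(\epsilon(T+1))\le13\Lambda s^3$. Comparison with an integral gives
$$\sum_{t>T}\frac1{e^{\epsilon t}-1}\le\frac1\epsilon\Big(1+\ln\Big(1+\frac1{\epsilon(T+1)}\Big)\Big)\le\frac{C\Lambda s^2}\gamma .$$
Now use the Cauchy–Schwarz inequality, $\sum_{t>T}D_t\le E_T$, and (14):
$$\sum_{t>T}\|\chi(t)\|\le\frac{C\Lambda^{1/2}s\sqrt{E_T}}{\gamma}\le C\Lambda^{5/2}s^4\|z(0)\| .$$
Since $\|\gamma W^{-1}\|\le1$, this and (14) prove the bound.

Finally, the errors $\chi(t)$ are summable, and the powers of $\gamma W^{-1}$ converge to the orthogonal projector onto $\ker Q$. So $z(t)$ converges to a point of $\ker Q$. ∎

## V. Examples

The following examples are computed analytically.

*Failure of contraction.* Let $\omega=1$ and
$$H=\begin{pmatrix}1&0.9\\0.9&1\end{pmatrix},\qquad\text{so that}\qquad G=\begin{pmatrix}0&-0.9\\0&0.81\end{pmatrix}.$$
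The spectral radius is $0.81$. With $K(0)=H^{-1}+I$, however, the second column of the preconditioner error grows by a factor above $1.21$ in one step.

*Need for normalization.* For $\omega=1$ and $H=\begin{pmatrix}a^2&a/2\\a/2&1\end{pmatrix}$, we have $G_{12}=-1/(2a)$. So no bound in terms of $d$ and $\omega$ holds for unscaled data.

*Regimes of Theorem 1.* The table lists special cases of (12).

| Relaxation parameter | $\Gamma_d(\omega)$ |
|---|---|
| $\omega\le2/(d+1)$ | $O(1)$ |
| $\omega=1$ (Gauss–Seidel) | $d\ln d/(2\pi^2)+O(d)$ |
| $\omega=1.2$ (used in [1]) | $3d\ln d/(4\pi^2)+O(d)$ |
| $\omega\ge2d/(d+1)$ | $qd\ln d/\pi^2+O(qd)$ |

The remainder matters at moderate sizes. The proof of Corollary 2 gives $\Gamma_d(1)\ge\cot(\pi/2d)$, which exceeds $d\ln d/(2\pi^2)$ until $\ln d$ is about $4\pi$.

## VI. Conclusion

The preconditioner update of IPG-SOR is not a Euclidean contraction, but for normalized data its transient growth is bounded independently of the condition number. Theorem 1 gives the worst case with its leading constant, and it applies equally to classical SOR and Gauss–Seidel. Corollary 2 gives the optimal bound on the norm of the unregularized limit. For the regularized estimates, Theorem 2 gives a uniform polynomial bound. Its exponent $4$ is not claimed to be optimal, and the sharp growth in that case remains open.
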